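# Douglas–Rachford Splitting for Group-Sparse Feedback LQ Control Without the Smooth-Manifold Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Li and Ni proved that Douglas–Rachford (DR) splitting converges for the $\ell_0$-penalized sparse feedback linear-quadratic (SF-LQ) problem if all iterates stay in a region where the LQ value function is smooth. We analyze the same iteration without this hypothesis. For small constant step sizes and every initial point, the iterates eventually stay near the solution set of one LQ problem with fixed communication topology (DFT-LQ). They converge, and identify the topology in finitely many steps, unless that set touches the boundary of the feasible region. A linear matrix inequality in the system data excludes this exception. The exception is real: for a scalar integrator and a fixed initial point, DR splitting fails to converge for every small step size. Finally, a simple safeguard gives convergence for every feasible system and every step size.

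**Index Terms.** Linear-quadratic control, sparse feedback, nonsmooth optimization, DR splitting.

## I. Introduction

Each nonzero block of a distributed feedback gain is a communication link, so controller design has to weigh performance against the number of nonzero blocks. Feng, Li and Ni [1] write this problem as the sum of a convex value function $\varphi$ and a group $\ell_0$-penalty, and solve it by DR splitting. Their main theorem [1, Thm. 2] assumes that the whole trajectory lies in a convex region on which $\varphi$ is $L$-smooth. In general $\varphi$ is nonsmooth and takes the value $+\infty$, and they leave open what happens when the assumption fails.

We address this question in three steps. First, we show that the Lyapunov inequalities give a constraint qualification for every feasible topology. Second, we use it to prove a descent property over variable numbers of iterations, which determines the long-run behavior of every trajectory. Third, we show by example that the one remaining obstruction to convergence does occur, and we remove it by a safeguard.

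### A. Related Works

**1) DFT-LQ and SF-LQ Problems.** The convex parameterization used here goes back to Geromel *et al.* (1994) [2]. Lin *et al.* (2013) [3] applied the alternating direction method of multipliers (ADMM) to sparse feedback design without a convergence proof. The companion paper [4] of [1] proves convergence for a penalized version of the problem. The link between stationary points of the SF-LQ problem and minimizers of DFT-LQ problems is due to [1, Thm. 1].

**2) First-Order Nonconvex Optimization.** The standard theory of nonconvex DR splitting and ADMM needs one smooth term [5], [6]. For two nonsmooth terms, the closest results are the following.

- Bauschke and Noll (2014) [7] and Dao and Tam (2018) [8] treat finite unions of convex sets and minima of convex functions. Their convergence results are local, or assume that the steps tend to zero. Cycles for feasibility problems appear in [7], [9].
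- Bian, Tao and Wu (2026) [10] obtain global convergence for an $\ell_0$-penalty and a nonsmooth convex loss. The loss must be globally Lipschitz, and the method is a modified ADMM for a capped-$\ell_1$ reformulation.
- Lin, Yang, Chen and Ma (2026) [11] analyze fixed-penalty ADMM for a Lipschitz prox-regular function on a prox-regular set, under a subtransversality condition. This does not cover the discontinuous $\ell_0$-penalty.

### B. Contributions

**1) Contributions for LQ Control.**

- We replace the trajectory hypothesis of [1] by a condition on the problem, which holds whenever one linear matrix inequality (LMI) is solvable. DR splitting then converges from every initial point, without a warm start; see Corollary 1.
- We show that the standing assumptions of [1] alone do not give convergence, however small the step size; see Theorem 4.

**2) Contributions for Nonconvex Optimization.**

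- Our main result, Theorem 2, describes all small-step trajectories of unmodified DR splitting when one term is extended-valued and the other is discontinuous. Its step-size bound does not depend on the initial point.
- For arbitrary step sizes we prove boundedness and a convergence criterion that includes [1, Thm. 2]; see Theorem 1. This leads to an unconditionally convergent variant; see Theorem 3.

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $[N]=\{1,\dots,N\}$. Fixed partitions of the rows and columns divide each $p\in\mathbb R^{m\times n}$ into blocks $[p]_\ell$, $\ell\in[N]$. The support of $p$ indexes its nonzero blocks, and $\|p\|_0$ counts them. For $\omega\subseteq[N]$, $V_\omega$ is the subspace of matrices with support in $\omega$, and $[p]_\omega$ is the projection of $p$ onto it. $\mathbb D$ is the space of symmetric $n\times n$ matrices that are block diagonal for the column partition.

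## II. Preliminaries

### A. SF-LQ Problem

Consider the system
$$\dot x=Ax+B_2u+B_1w,\qquad z=Cx+Du,\qquad u=-Kx,\tag{1}$$
where $(A,B_2)$ lies in the convex hull of the pairs $(A_i,B_{2,i})$, $i\in[M]$. Put $R=\operatorname{diag}(C^\top C,D^\top D)$ and
$$W=\begin{pmatrix}X&P^\top\\P&Y\end{pmatrix},\qquad \mathcal L_i(W)=A_iX+XA_i^\top-B_{2,i}P-P^\top B_{2,i}^\top,$$
$$\mathscr C=\{W\succeq0:\ X\in\mathbb D,\ \ \mathcal L_i(W)+B_1B_1^\top\preceq0\ \text{ for all } i\in[M]\}.$$

**Assumption 1.** $C^\top D=0$, $R\succ0$, $B_1B_1^\top\succ0$ and $\mathscr C\neq\emptyset$.

This assumption is in force throughout. Its first three conditions are standing assumptions of [1], and without the fourth the iteration is undefined.

For $W\in\mathscr C$, the gain $K=PX^{-1}$ is stabilizing and $\langle R,W\rangle$ bounds its squared $\mathcal H_2$ cost [1, Lemma 1]. Since $X\in\mathbb D$, the matrices $K$ and $P$ have the same support. Define
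$$\varphi(p)=\inf\{\langle R,W\rangle:\ W\in\mathscr C,\ P=p\},\tag{2}$$
which is the function $\widehat\varphi_1$ of [1]. For $\gamma>0$, the SF-LQ problem is
$$\min_p\ \zeta(p):=\varphi(p)+\gamma\|p\|_0.\tag{3}$$

### B. DFT-LQ Problem

The DFT-LQ problem with topology $\omega\subseteq[N]$ is
$$J_\omega:=\inf\{\varphi(p):\ p\in V_\omega\}.\tag{$Q_\omega$}$$
We call $\omega$ *feasible* if $J_\omega<\infty$, and then write $\mathcal M_\omega$ for the solution set. Let $\bar J$ be the largest finite $J_\omega$.

## III. DR Splitting Algorithm

For $\eta>0$ and $\xi\in(0,2)$, the iteration studied in [1] is
$$u_k=\operatorname{prox}_{\eta\varphi}(s_k),\quad v_k\in\operatorname{prox}_{\eta\gamma\|\cdot\|_0}(2u_k-s_k),\quad s_{k+1}=s_k+\xi(v_k-u_k).\tag{4}$$
Any sequence satisfying (4) is called a *run*. We write
$$y_k=s_k-u_k,\quad g_k=y_k/\eta\in\partial\varphi(u_k),\quad w_k=u_k-y_k,\quad r_k=v_k-u_k,\quad \tau=\sqrt{2\eta\gamma}.$$
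The second proximal map is block hard thresholding. Thus, with $\omega_k$ the support of $v_k$,
$$v_k=[w_k]_{\omega_k},\qquad \|[w_k]_\ell\|\le\tau\quad\text{for }\ell\notin\omega_k,\tag{5}$$
and $\|[w_k]_\ell\|\ge\tau$ for $\ell\in\omega_k$. A run *settles* if $\omega_k$ is eventually constant. Proofs are collected in the Appendix.

### A. Optimization Landscape of Problem (3)

**Lemma 1.** There is $\kappa\ge1$ such that the following hold.

1. $\varphi$ is proper, closed and convex, the infimum in (2) is attained when finite, and $\|p\|\le\kappa\varphi(p)$.
2. If $p\in\operatorname{dom}\varphi$ and $\|[p]_{\omega^c}\|\le1/\kappa$, then $\omega$ is feasible.
3. For each feasible $\omega$ there is $d_\omega\in V_\omega$ with $\|d_\omega\|\le\kappa$ and
$$\varphi(p+e+t\,d_\omega)\le\varphi(p)+\kappa t\qquad\text{for all $p$ and all }\|e\|\le t.\tag{6}$$
4. Each $\mathcal M_\omega$ is nonempty, compact and convex. Its points are local minimizers of $\zeta$ and share one support. All optimal $W$ for $(Q_\omega)$ give the same gain $K_\omega$. Any two sets $\mathcal M_\omega$ are equal or disjoint.

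Inequality (6) takes the place of smoothness. It says that any perturbation can be repaired, at proportional cost, using only the links of a feasible topology.

We call $\mathcal M_\omega$ **exceptional** if it meets the boundary of $\operatorname{dom}\varphi$ and $J_\omega>\min\varphi$.

**Lemma 2.** Suppose that some $Z\in\mathbb D$, possibly indefinite, satisfies
$$A_iZ+ZA_i^\top\prec0,\qquad i\in[M].\tag{7}$$
Then $\operatorname{dom}\varphi$ is open, so no $\mathcal M_\omega$ is exceptional. If also $Z\succ0$, scale it so that $A_iZ+ZA_i^\top\preceq-2\|B_{2,i}\|_2I$ for all $i$. Then $\varphi$ is finite everywhere and Lipschitz with constant
$$G_Z=\operatorname{tr}(CZC^\top)+\|D\|_2^2\,\|Z^{-1}\|_2.$$

### B. Convergence Analysis

We begin with what holds for every step size.

**Theorem 1.** Let $\eta>0$, $\xi\in(0,2)$ and $s_0$ be arbitrary.

1. The run is bounded.
2. If it settles at $\omega$, then $\omega$ is feasible, $s_k$ converges, and $u_k,v_k$ converge to the same point $\bar u\in\mathcal M_\omega$. In particular $\bar u$ is a local minimizer of $\zeta$, so $0\in\partial\zeta(\bar u)$. Moreover,
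$$\|u_k-v_k\|+|\varphi(u_k)-J_\omega|=o(k^{-1/2}),$$
and the gains given by minimizers of (2) at $u_k$ converge to $K_\omega$.
3. The run settles under any one of the following conditions.

   (a) $\limsup_k\|u_k-v_k\|<\tau/(2+\xi)$.

   (b) $\|g_k\|\le G$ for $k\ge k_0$, and
   $$\eta<2\gamma\left(\frac{\min\{\xi,2-\xi\}}{(4-\xi)G}\right)^2.\tag{8}$$
   In this case $\omega_{k+1}\subseteq\omega_k$ for $k\ge k_0$.

   (c) $\|g_{k+1}-g_k\|\le L\|u_{k+1}-u_k\|$ for large $k$, and $\eta L<\sqrt{1-\xi/2}$.

In the setting of [1, Thm. 2], $g_k=\nabla\varphi(u_k)$ and $\eta L<1-\xi/2$, so that theorem falls under case (c). This case uses the known envelope argument of [6]. The main result below makes no assumption on the trajectory.

**Theorem 2.** For every $\epsilon>0$ there is $c>0$, depending only on $\epsilon$, the system data and the block partition, with the following property. Let $\gamma>0$, $\xi\in(0,2)$ and
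$$0<\eta\le c\,\min\{\gamma^{-1},\ \gamma\,\xi^2(2-\xi)^2\}.\tag{9}$$
Then for every run of (4), from any $s_0\in\mathbb R^{m\times n}$, there is a feasible $\omega$ such that:

1. $u_k$, $v_k$ and $s_k$ lie within $\epsilon$ of $\mathcal M_\omega$ for all large $k$;
2. unless $\mathcal M_\omega$ is exceptional, the run settles, and hence converges as in Theorem 1(2).

Lemma 2 and Theorems 1 and 2 immediately give the following.

**Corollary 1.** Suppose that no $\mathcal M_\omega$ is exceptional, as is the case when (7) is solvable. Then there is $c>0$ such that, under (9), every run identifies a topology in finitely many steps. It converges to a local minimizer of (3) that globally solves the DFT-LQ problem for this topology. If (7) has a solution $Z\succ0$, then (9) may be replaced by (8) with $G=G_Z$, and the topology changes at most $N$ times.

The constant $c$ from our proof is conservative and decreases at least exponentially in $N$. As in [1], the identified topology need not be globally optimal for (3).

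## IV. Safeguarded DR Splitting

Exceptional sets can be handled by a small change to (4). Fix an integer $\nu\ge1$. Choose $\omega_k$ by hard thresholding, except that a block which has passed from inactive to active $\nu$ times stays in $\omega_k$ from then on. Set $v_k=[w_k]_{\omega_k}$ as before. This method agrees with (4) until some block has been reactivated $\nu$ times.

**Theorem 3.** For every $\eta>0$, $\xi\in(0,2)$ and $s_0$, the safeguarded run settles, and the conclusions of Theorem 1(2) hold.

In particular, the safeguard never ends at an infeasible topology.

## V. Examples

**Example 1 (scope of the LMI).** By the inertia theorem [12], $AZ+ZA^\top\prec0$ has a symmetric solution whenever $A$ has no eigenvalue on the imaginary axis. Hence (7) is solvable if all $A_i$ are close enough to one block-diagonal matrix with this property. Weakly coupled unstable subsystems are therefore covered.

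In the large example of [1], $A=n^{-1}\mathrm{rand}(n,n)-I$. Here $Z=I$ solves (7), so the explicit bound (8) applies after scaling.

Condition (7) does not imply smoothness. For $n=m=1$, $A=-1$, $B_2\in[-1,1]$, $B_1=1$ and $R=I$, we have $\varphi(p)=\frac12+|p|+p^2/(\frac12+|p|)$. This function has a kink at its minimizer.

**Example 2 (an exceptional set).** Take $n=M=1$, $m=6$ and scalar blocks. Let
$$\mathbf a=(13,7,40,40,40,40)^\top,\qquad \mathbf b=(1,7,3,3,3,3)^\top,$$
$$A=0,\quad B_1=1,\quad B_2=\tfrac12\mathbf b^\top,\quad C^\top C=\tfrac14,\quad C^\top D=0,\quad D^\top D=\mathbf a\mathbf a^\top+\operatorname{diag}(0,I_5).$$
Assumption 1 and all standing assumptions of [1] hold.

**Theorem 4.** In Example 2, fix $\gamma>0$ and $\xi=1$, and resolve thresholding ties in favor of zero. For every sufficiently small $\eta$, none of the sequences $u_k,v_k,s_k$ generated by (4) from
$$s_0=(0.4,\,0,\,0.1,\,0.1,\,0,\,0)^\top$$
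converges. For each such $\eta$, the same is true on a nonempty open set of initial points.

These runs oscillate forever near the exceptional set $\mathcal M_{\{1\}}=\{e_1\}$. So the exception in Theorem 2 cannot be deleted.

## VI. Conclusion

With a small constant step, DR splitting approaches a DFT-LQ solution set from every initial point. Kinks of the value function do not prevent convergence. The only obstruction is a solution set on the boundary of the feasible region, which can be excluded by an LMI or overcome by a safeguard. We do not know whether $c$ can be made polynomial in $1/N$, or whether a counterexample exists for every $\xi\ne1$.

## Appendix

### Proof of Lemma 1

Every $W\in\mathscr C$ has $X\succ0$. Indeed, $Xz=0$ and $W\succeq0$ give $Pz=0$. Then $z^\top\mathcal L_i(W)z=0$, which forces $z=0$.

**1)** On $\mathscr C$ we have $\|P\|\le\operatorname{tr}W\le\langle R,W\rangle/\lambda_{\min}(R)$. So the cost has compact sublevel sets in $\mathscr C$, the infimum is attained, and $\varphi$ has compact sublevel sets. Convexity is preserved by partial minimization.

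**2) and 3)** Choose $\alpha>0$ with $2(\|A_i\|_2+\|B_{2,i}\|_2)I\preceq\alpha B_1B_1^\top$ for all $i$. For $\|e\|\le t$, the matrix
$$\Delta=\begin{pmatrix}tI&e^\top\\e&tI\end{pmatrix}$$
satisfies $\Delta\succeq0$ and $\mathcal L_i(\Delta)\preceq\alpha tB_1B_1^\top$. Hence $W+\Delta+\alpha tW'\in\mathscr C$ for all $W,W'\in\mathscr C$. For $p,q\in\operatorname{dom}\varphi$ this gives
$$\varphi(p+e+\alpha tq)\le\varphi(p)+t\,(\operatorname{tr}R+\alpha\varphi(q)).$$
If $\|[p]_{\omega^c}\|\le1/(2\alpha)$, take $q=p$, $t=1/\alpha$ and $e=-2[p]_{\omega^c}$. Then $2[p]_\omega\in\operatorname{dom}\varphi$, which proves 2). For 3), fix $q\in V_\omega\cap\operatorname{dom}\varphi$ and set $d_\omega=\alpha q$. There are finitely many $\omega$, so one $\kappa$ serves for all.

Taking $e=-[p]_{\omega^c}$ and $t=\|e\|$ in (6), we also obtain
$$J_\omega\le\varphi(p)+\kappa\|[p]_{\omega^c}\|\qquad\text{for feasible }\omega.\tag{10}$$

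**4)** By 1), $\mathcal M_\omega$ is nonempty, compact and convex. Let $\bar p\in\mathcal M_\omega$ and let $p$ be close to $\bar p$. If their supports agree, then $p\in V_\omega$ and $\zeta(p)\ge\zeta(\bar p)$. Otherwise $\|p\|_0\ge\|\bar p\|_0+1$, while $\varphi(p)>\varphi(\bar p)-\gamma$ by lower semicontinuity. So $\bar p$ is a local minimizer.

Since $D^\top D\succ0$, an optimal $W$ has $Y=PX^{-1}P^\top$. Its kernel is therefore the $m$-dimensional space $\{(-K^\top z,z)\}$. The average of two optimal matrices is optimal, and its kernel is the intersection of their kernels. So the two kernels coincide, and so do the gains.

All points of $\mathcal M_\omega$ thus have the support $\omega'\subseteq\omega$ of $K_\omega$, and $\mathcal M_\omega=\mathcal M_{\omega'}$. Two solution sets that meet have the same $\omega'$ and are equal. ∎

### Proof of Lemma 2

Let $W\in\mathscr C$. For small $\alpha>0$ we have $X'=X+\alpha Z\succ0$, and the Lyapunov inequalities hold strictly at $(X',P)$. They still hold at $(X',P')$ for $P'$ near $P$. Taking $Y'=P'X'^{-1}P'^\top$ shows that $P'\in\operatorname{dom}\varphi$.

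Now let $Z\succ0$ be scaled as stated. For $t=\|e\|>0$, the matrix
$$\Delta=\begin{pmatrix}tZ&e^\top\\e&t^{-1}eZ^{-1}e^\top\end{pmatrix}$$
satisfies $\Delta\succeq0$, $\mathcal L_i(\Delta)\preceq0$ and $\langle R,\Delta\rangle\le tG_Z$. Hence $\varphi(p+e)\le\varphi(p)+G_Z\|e\|$ for all $p,e$. ∎

### Proof of Theorems 1 and 3

Since $\varphi$ is closed and convex, each of $u_k,y_k,w_k$ is a nonexpansive function of $s_k$ [13]. By (5),
$$r_k=-[y_k]_{\omega_k}-[u_k]_{\omega_k^c}=-y_k-[w_k]_{\omega_k^c},\qquad\|[w_k]_{\omega_k^c}\|\le\sqrt N\tau.\tag{11}$$

**Lemma 3.** If $\varphi\le a$ on the closed ball with center $p$ and radius $\rho\ge0$, then
$$\begin{aligned}\|s_{k+1}-p\|^2\le{}&\|s_k-p\|^2-\xi(2-\xi)\|r_k\|^2\\&-2\xi\eta\big(\varphi(u_k)+\rho\|g_k\|-a\big)+2\xi\sqrt N\tau\,\|[p]_{\omega_k^c}\|.\end{aligned}$$

*Proof.* The two expressions for $r_k$ in (11) give
$$\langle r_k,s_k\rangle=-\|r_k\|^2-\langle y_k,u_k\rangle,\qquad -\langle r_k,p\rangle=\langle y_k,p\rangle+\langle[w_k]_{\omega_k^c},p\rangle.$$
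Expanding $\|s_k-p+\xi r_k\|^2$, we find that it equals
$$\|s_k-p\|^2-\xi(2-\xi)\|r_k\|^2-2\xi\eta\langle g_k,u_k-p\rangle+2\xi\langle[w_k]_{\omega_k^c},p\rangle.$$
Maximizing the subgradient inequality over the ball gives $a\ge\varphi(u_k)+\langle g_k,p-u_k\rangle+\rho\|g_k\|$. The claim follows. ∎

**Part 1.** Let $p^\circ=p^*+d_{[N]}$, where $p^*$ minimizes $\varphi$. By Lemma 1, $\|p^\circ\|\le\kappa(\bar J+1)$, and $\varphi\le\bar J+\kappa$ on the unit ball around $p^\circ$. Put
$$b_\eta=\eta(\bar J+\kappa)+\sqrt N\tau\kappa(\bar J+1).$$
Lemma 3 yields
$$\|s_{k+1}-p^\circ\|^2\le\|s_k-p^\circ\|^2-2\xi\big(\eta\varphi(u_k)+\|y_k\|-b_\eta\big).$$
We have $\eta\varphi(u_k)+\|y_k\|\ge\min\{1,\eta/\kappa\}\|s_k\|$. So the squared distance does not increase when $s_k$ is outside a fixed ball, and it never increases by more than $2\xi b_\eta$. The run is therefore bounded. Summing the inequality also gives
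$$\liminf_k\big(\eta\varphi(u_k)+\|y_k\|\big)\le b_\eta.\tag{12}$$

**Part 2.** For large $k$ we have $s_{k+1}=Ts_k$, where
$$T=(1-\tfrac\xi2)I+\tfrac\xi2(2\operatorname{Proj}_{V_\omega}-I)(2\operatorname{prox}_{\eta\varphi}-I)$$
is averaged. A nonexpansive self-map of a Euclidean space with a bounded orbit has a fixed point [14]. The orbits of an averaged map with a fixed point converge to fixed points, with nonincreasing and square-summable step lengths [13, Ch. 5]. Thus $s_k$ converges and, as in [15], $\|r_k\|=o(k^{-1/2})$.

By (11), the limits satisfy $\bar u\in V_\omega$ and $\bar g\in\partial\varphi(\bar u)\cap V_\omega^\perp$. Hence $\omega$ is feasible and $\bar u\in\mathcal M_\omega$. By (10), (11) and convexity, for large $k$,
$$-\kappa\|r_k\|\le\varphi(u_k)-J_\omega\le\langle[g_k]_\omega,u_k-\bar u\rangle+\langle g_k,[u_k]_{\omega^c}\rangle=O(\|r_k\|).$$
Minimizers of (2) at $u_k$ are therefore bounded, and their cluster points are optimal for $(Q_\omega)$. Their gains converge to $K_\omega$ by Lemma 1(4).

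So far we have used only (5), which also holds for the safeguarded method. In that method each block changes status finitely often. This proves Theorem 3.

**Part 3(a).** If $\omega_{k+1}\ne\omega_k$, then
$$\tau\le\|v_{k+1}-v_k\|\le\|r_{k+1}\|+\|r_k\|+\|u_{k+1}-u_k\|\le\|r_{k+1}\|+(1+\xi)\|r_k\|.$$
This is impossible for large $k$.

**Part 3(b).** We compare the threshold with a subgradient bound, a device familiar from cardinality problems (cf. [10, Lemma 2.10]). For $k\ge k_0$ and $\ell\notin\omega_k$,
$$[w_{k+1}]_\ell=[(1-\xi)w_k+(2-\xi)y_k-2y_{k+1}]_\ell.$$
Its norm is at most $|1-\xi|\tau+(4-\xi)\eta G$, which is less than $\tau$ by (8). So $\ell\notin\omega_{k+1}$.

**Part 3(c).** Following [6], let
$$E_k=\eta\varphi(u_k)-\tfrac12\|y_k\|^2+\min_v\{\eta\gamma\|v\|_0+\tfrac12\|v-w_k\|^2\}.$$
Write $\Delta u=u_{k+1}-u_k$ and $\Delta y=y_{k+1}-y_k$, so that $\xi r_k=\Delta u+\Delta y$. Use $v=v_k$ in $E_{k+1}$, together with $\eta\varphi(u_{k+1})-\eta\varphi(u_k)\le\langle y_{k+1},\Delta u\rangle$. For large $k$ this gives
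$$E_{k+1}-E_k\le-\langle r_k,\Delta u-\Delta y\rangle+\tfrac12\|\Delta u\|^2\le-\tfrac1\xi\big(1-\tfrac\xi2-\eta^2L^2\big)\|\Delta u\|^2.$$
By Part 1, $E_k$ is bounded below. Hence $\Delta u$, $\Delta y$ and $r_k$ tend to zero, and (a) applies. ∎

### Proof of Theorem 2

For $0<\delta\le1/\kappa$ and $h>0$, define
$$\mathcal Z_\delta=\bigcup_{\omega\text{ feasible}}\{p:\ \|[p]_{\omega^c}\|\le\delta,\ \varphi(p)\le J_\omega+\delta\},\qquad \Phi_k=\varphi(u_k)+h\|g_k\|.$$
The sets $\mathcal Z_\delta$ are compact and decrease to $\mathcal M:=\bigcup_\omega\mathcal M_\omega$ as $\delta\downarrow0$. The next lemma gives descent outside $\mathcal Z_\delta$, however the small blocks switch on and off.

**Lemma 4.** There is $C_\delta\ge1$, depending only on $\delta,\kappa,\bar J,N$, with the following property. If $C_\delta h\le\delta$, $\sqrt N\tau\le h$ and $\eta\Phi_k\le h^2$, then some $k'>k$ satisfies
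$$\|s_j-s_k\|\le C_\delta h\quad(k\le j\le k'),\qquad \Phi_{k'}\le\begin{cases}\varphi(u_k)-h,&u_k\notin\mathcal Z_\delta,\\ \varphi(u_k)+\delta,&u_k\in\mathcal Z_\delta.\end{cases}$$

*Proof.* Write $u=u_k$. Since $\varphi\ge0$, the hypothesis gives $\|y_k\|\le h$. Put
$$\Lambda=1+\kappa+\kappa(\kappa+2)(1+2\bar J/\delta),\qquad\Gamma=2\Lambda+6,\qquad C_\delta=\Gamma(1+\sqrt N\Gamma)^{N+1}.$$

*Step 1: separate large and small blocks.* Let $t_i=(1+\sqrt N\Gamma)^ih$. The $N+2$ sets $\{\ell:\|[u]_\ell\|>\Gamma t_i\}$, $0\le i\le N+1$, are nested. So two consecutive ones coincide, say those with indices $i$ and $i+1$. Call this set $\omega$ and put $t=t_{i+1}$. Then
$$\|[u]_\ell\|>\Gamma t\quad(\ell\in\omega),\qquad\|[u]_{\omega^c}\|+h\le t,\qquad\Gamma t\le C_\delta h\le\delta.\tag{13}$$
By Lemma 1(2), $\omega$ is feasible. Fix $q\in\mathcal M_\omega$.

*Step 2: build a comparison point.* If $u\in\mathcal Z_\delta$, set $\theta=0$. Otherwise $\varphi(u)-J_\omega>\delta$, and we set
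$$\theta=\frac{(\kappa+2)t}{\varphi(u)-J_\omega}\in(0,1).$$
Let $p=[(1-\theta)u+\theta q]_\omega+t\,d_\omega\in V_\omega$. By (6), (13) and convexity, $\varphi\le a$ on the ball of radius $h$ around $p$, where
$$a=\begin{cases}\varphi(u)-2t,&u\notin\mathcal Z_\delta,\\ \varphi(u)+\kappa t,&u\in\mathcal Z_\delta.\end{cases}$$
Lemma 1(1) gives $\|q-u\|\le\kappa(\varphi(u)-J_\omega)+2\kappa\bar J$. Hence
$$\|p-u\|\le\theta\|q-u\|+(1+\kappa)t\le\Lambda t.$$

*Step 3: trap the run.* By (11), $s_{k+1}-u=(1-\xi)y_k-\xi[w_k]_{\omega_k^c}$ has norm at most $3h$. So $s_{k+1}$ lies in the closed ball $\mathcal B$ of radius $(\Lambda+3)t$ around $p$. Whenever $s_j\in\mathcal B$,
$$\|s_j-s_k\|\le(2\Lambda+4)t\le C_\delta h,\qquad\|w_j-u\|\le\|s_j-s_k\|+\|y_k\|\le(\Gamma-1)t.$$
By (13), $\|[w_j]_\ell\|>t\ge\tau$ for every $\ell\in\omega$. Thus $\omega\subseteq\omega_j$ and $[p]_{\omega_j^c}=0$. Lemma 3 now gives
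$$\|s_{j+1}-p\|^2\le\|s_j-p\|^2-2\xi\eta(\Phi_j-a).$$
While $\Phi_j>a+h$, the run stays in $\mathcal B$ and the squared distance drops by at least $2\xi\eta h$ per step. So there is a first $k'>k$ with $\Phi_{k'}\le a+h$. Since $h\le t$ and $(\kappa+1)t\le\delta$, this index has the required properties. ∎

We now prove the theorem. Shrinking $\epsilon$ if necessary, we may assume by Lemma 1(4) that:

- distinct sets $\mathcal M_\omega$ are more than $3\epsilon$ apart;
- nonzero blocks of points of $\mathcal M$ have norm greater than $\epsilon$;
- if $\mathcal M_\omega\subset\operatorname{int}\operatorname{dom}\varphi$, its closed $\epsilon$-neighborhood also lies in $\operatorname{int}\operatorname{dom}\varphi$.

On these last neighborhoods, the subgradients of $\varphi$ are bounded by some $G>0$.

*Constants.* Choose $\delta_1\le\min\{1/\kappa,\epsilon/10\}$ so that $\mathcal Z_{\delta_1}$ lies within $\epsilon/2$ of $\mathcal M$. Choose $\delta_2\le\delta_1$ so that $(\kappa+2)\delta_2$ is less than $\delta_1/C_{\delta_1}$ and less than every positive difference $J_\omega-J_{\omega'}$. Choose $h\in(0,1]$ with $C_{\delta_i}h\le\delta_i$ for $i=1,2$.

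Condition (9) implies $\eta\le c$ and $\tau^2\le2c$. We may therefore choose $c\le1/(32G^2)$ so that (9) guarantees
$$\sqrt N\tau\le h,\qquad b_\eta<h^2,\qquad\eta(\bar J+2)\le h^2.$$
None of these choices depends on $\gamma$, $\xi$ or the run.

**Part 1.** By (12), some $k_0$ satisfies $\eta\Phi_{k_0}\le h^2$. Given $k_i$, obtain $k_{i+1}$ from Lemma 4, using $\delta=\delta_1$ if $u_{k_i}\notin\mathcal Z_{\delta_1}$ and $\delta=\delta_2$ otherwise. Call $i$ a *visit* if $u_{k_i}\in\mathcal Z_{\delta_2}$. Then
$$\Phi_{k_{i+1}}\le\begin{cases}\varphi(u_{k_i})+\delta_2\le\bar J+2,&\text{if $i$ is a visit},\\ \varphi(u_{k_i})-h,&\text{otherwise}.\end{cases}$$
In both cases $\eta\Phi_{k_{i+1}}\le h^2$, so the construction continues indefinitely. Since $\varphi\ge0$, there are infinitely many visits.

Label each visit with $J=J_\omega$, for some $\omega$ that witnesses $u_{k_i}\in\mathcal Z_{\delta_2}$. By (10), $J-\kappa\delta_2\le\varphi(u_{k_i})\le J+\delta_2$. Consecutive visits $i<i'$ with labels $J,J'$ therefore satisfy
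$$J'-J+(i'-i-1)h\le(\kappa+2)\delta_2.$$
The choice of $\delta_2$ forces $J'\le J$. So the labels are eventually constant, and from then on $(i'-i-1)C_{\delta_1}h\le\delta_1$.

Let $i$ be large, and let $i^*\ge i$ be the first index with $u_{k_{i^*}}\in\mathcal Z_{\delta_1}$. None of $i,\dots,i^*-1$ is a visit, so $\|s_{k_i}-s_{k_{i^*}}\|\le\delta_1$. For $k_i\le j\le k_{i+1}$ we also have $\|s_j-s_{k_i}\|\le\delta_1$. Using nonexpansiveness, (11) and $\|y_{k_i}\|\le h\le\delta_1$, we obtain
$$\|u_j-u_{k_{i^*}}\|\le2\delta_1,\qquad\|y_j\|\le2\delta_1,\qquad\|r_j\|\le3\delta_1.$$
Hence $u_j,v_j,s_j$ lie within $\epsilon/2+5\delta_1\le\epsilon$ of a common point of $\mathcal M$. Moreover $\|u_{j+1}-u_j\|\le6\delta_1<\epsilon$. Since distinct solution sets are more than $3\epsilon$ apart, the same $\mathcal M_\omega$ serves for all large $j$.

**Part 2.** If $\mathcal M_\omega\subset\operatorname{int}\operatorname{dom}\varphi$, then $\|g_k\|\le G$ for large $k$. Since $\min\{\xi,2-\xi\}\ge\xi(2-\xi)/2$ and $c\le1/(32G^2)$, condition (9) implies (8). Theorem 1(3b) applies.

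If $J_\omega=\min\varphi$, take $p\in\mathcal M_\omega$. By Part 1 and the choice of $\epsilon$, the set $\omega_k$ contains the support of $p$ for large $k$. Lemma 3 with $\rho=0$ and $a=\min\varphi$ gives $\sum_k\|r_k\|^2<\infty$. Theorem 1(3a) applies. ∎

### Proof of Theorem 4

Minimizing over $X$ and $Y$ in (2) shows that $\varphi=\psi$ on $H=\{p:\langle\mathbf b,p\rangle\ge1\}$ and $\varphi=+\infty$ elsewhere, where
$$\psi(p)=\Big(\langle\mathbf a,p\rangle^2+\sum_{\ell\ge2}[p]_\ell^2\Big)^{1/2}.$$
The gradient of $\psi$ is bounded, and $\nabla\psi(p)=\mathbf a+O(\|p-e_1\|)$ near the first unit vector $e_1$. The proximal step satisfies
$$u_k=\operatorname{Proj}_H\big(s_k-\eta\nabla\psi(u_k)\big),\qquad y_k=\eta\nabla\psi(u_k)-\lambda_k\mathbf b,$$
with $\lambda_k\ge0$, and $\lambda_k=0$ when $u_k\in\operatorname{int}H$. Since $\xi=1$, the next state $s_{k+1}$ agrees with $u_k$ on $\omega_k$ and with $y_k$ elsewhere.

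All $O(\cdot)$ terms below are uniform as $\eta\downarrow0$, and $\eta=O(\tau^2)$. Define
$$\mathcal R=\Big\{\big(1-\tfrac{86}7\beta\tau\big)e_1+e:\ \ 0.485\le\beta\le0.51,\ \ \|e\|\le\tau^{3/2}\Big\}.$$
We show that a run in $\mathcal R$ returns to $\mathcal R$ after switching coordinate 2 on and off. We then show that the run from $s_0$ enters $\mathcal R$.

**(i) Coordinate 2 is switched on.** Start in $\mathcal R$. Up to errors $O(\tau^{3/2})$, the next five states have the form
$$s=\big(1-\tfrac{86}7\beta\tau\big)e_1+\tfrac{\beta\tau}7(\sigma_1,7\sigma_2,3\sigma_3,3\sigma_3,3\sigma_3,3\sigma_3)^\top.$$
Indeed, since $\|\mathbf b\|^2=86$, at such a state we have
$$u=s+\tfrac{\beta\tau}7\mu\mathbf b+O(\tau^{3/2}),\qquad \mu=\max\Big\{0,\ 1-\frac{\sigma_1+49\sigma_2+36\sigma_3}{86}\Big\}.$$
One step replaces $\sigma_i$ by $\sigma_i+\mu$ on active coordinates and by $-\mu$ on inactive ones. Up to the same error, $[w]_2=\beta\tau(\sigma_2+2\mu)$ and $[w]_\ell=\frac37\beta\tau(\sigma_3+2\mu)$ for $\ell\ge3$. Coordinate 1 is always active.

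Initially $\sigma=0$ and $\mu=1$. Either coordinate 2 is active at once (case I, which forces $\beta\ge0.499$), or it is not (case II, which forces $\beta\le0.501$). The rational recursion gives the following values, rounded to four decimals.

| Step | Case I: $\sigma$ | $\mu$ | Case II: $\sigma$ | $\mu$ |
|---|---|---|---|---|
| 1 | (1, 1, −1) | 0.8372 | (1, −1, −1) | 1.9767 |
| 2 | (1.8372, 1.8372, −0.8372) | 0.2823 | (2.9767, 0.9767, −1.9767) | 1.2363 |
| 3 | (2.1195, 2.1195, −0.2823) | 0 | (4.2131, 2.2131, −1.2363) | 0.2076 |
| 4 | (2.1195, 2.1195, 0) | 0 | (4.4207, 2.4207, −0.2076) | 0 |
| 5 | | | (4.4207, 2.4207, 0) | 0 |

At every step $\frac37\beta|\sigma_3+2\mu|<0.66$, and from step 1 on $\beta(\sigma_2+2\mu)>1.02$. So for small $\eta$, coordinates 3–6 are inactive throughout and coordinate 2 is active from step 1 on, as used in the table.

**(ii) Coordinate 2 is switched off.** Let $\sigma$ be the last entry for the relevant case. While $u_k\in\operatorname{int}H$ and $u_k=e_1+O(\tau)$, we have $y_k=\eta(\mathbf a+O(\tau))$. So coordinates 1 and 2 decrease by $\eta(13+O(\tau))$ and $\eta(7+O(\tau))$ per step. The other coordinates are $O(\eta)$ and stay inactive.

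Coordinate 2 is dropped when it reaches $\tau+O(\eta)$. By then coordinate 1 has lost $\frac{13}7(\beta\sigma_2-1)\tau+O(\tau^{3/2})$. The next state is $(1-\frac{86}7\beta'\tau)e_1+O(\eta)$, where
$$\beta'=\beta+\frac{13(\beta\sigma_2-1)-\beta\sigma_1}{86}+O(\tau^{1/2}).$$
The affine part maps $[0.499,0.51]$ into $[0.495,0.5098]$ in case I, and $[0.485,0.501]$ into $[0.486,0.508]$ in case II. So the new state is in $\mathcal R$. Throughout this phase,
$$\langle\mathbf b,s_k\rangle-1\ge\big(7-\tfrac{86}7\cdot0.51-o(1)\big)\tau>\tau/2,$$
which justifies $u_k\in\operatorname{int}H$ by induction.

In every such cycle, the second coordinates of $s_k$, $u_k$ and $v_k$ each take a value $\tau+o(\tau)$. They also take the values $o(\tau)$, $\beta\tau+o(\tau)$ and $0$, respectively. Hence none of the three sequences converges. The set $\mathcal R$ has nonempty interior, which proves the last assertion of the theorem.

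**(iii) The run from $s_0$ enters $\mathcal R$.** Since $\langle\mathbf b,s_0\rangle=1$, we have $\omega_0=\omega:=\{1,3,4\}$ and $r_0=O(\eta)$. Let $k^*\le\infty$ be the first index with $\omega_{k^*}\ne\omega$, and let $k<k^*$.

Up to time $k^*$ the run follows one nonexpansive map, so $r_k=O(\eta)$. By (11), $[u_k]_{\omega^c}$ and $[y_k]_1$ are $O(\eta)$. Hence $\lambda_k$ and $y_k$ are $O(\eta)$. The active coordinates stay positive, because steps of size $O(\eta)$ cannot cross the threshold interval. Coordinates 3 and 4 are equal by symmetry. Since $\mathbf a\ge13\mathbf b$ on $\omega$, we also have $\langle\mathbf a,u_k\rangle\ge13-O(\eta)$.

Put $m_k=[s_k]_1+6[s_k]_3$. Then $m_{k+1}=\langle\mathbf b,u_k\rangle+O(\eta)\ge1-O(\eta)$. If $\lambda_k>0$, then $m_{k+1}=1+O(\eta)$. If $\lambda_k=0$, then $m_{k+1}\le m_k$, because $\nabla\psi(u_k)$ is positive on $\omega$. Therefore $m_k=1+O(\eta)$ uniformly up to time $k^*$.

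The vector $\mathbf t=(6,0,-1,-1,0,0)^\top$ satisfies $\langle\mathbf t,\mathbf b\rangle=0$ and $\langle\mathbf t,\mathbf a\rangle=-2$. Hence
$$\langle\mathbf t,s_{k+1}-s_k\rangle=\eta\,\frac{2\langle\mathbf a,u_k\rangle+2[u_k]_3}{\psi(u_k)}\ge\eta.$$
Together with $m_k=1+O(\eta)$ and positivity, this shows that $k^*<\infty$ and $[s_k]_1\ge0.4-O(\eta)$.

The only possible change at $k^*$ is therefore that coordinates 3 and 4 are dropped together, at the value $\tau+O(\eta)$. Thus $s_{k^*+1}=(1-6\tau)e_1+O(\eta)$, which lies in $\mathcal R$ with $\beta=42/86$. ∎
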